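\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Argmin}{\mathop{\mathrm{Argmin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathcal{F}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The worst-case accuracy of abstract mirror descent on nearly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much nonconvexity the abstract mirror descent method of D\'iaz Mill\'an and Ugon can tolerate. We consider objectives $F\circ P$, where $F$ is convex and $P$ maps a compact set continuously into a Euclidean unit ball. The abstract subgradients are those induced by $F$. The mirror map may depend on $P$ in any way, but not on $F$. When the image of $P$ is within distance $\delta$ of its convex hull, the error of the best iterate, in the worst case over all dimensions, has order exactly $\delta^{1/3}$ for Lipschitz $F$, and $\delta^{1/2}$ when $\nabla F$ is also Lipschitz. The Euclidean mirror map attains these orders, and no mirror map, step size rule or number of iterations improves on them. On a connected domain, we also show that one choice of mirror map, starting point and bounded step sizes minimises all such objectives if and only if the image of $P$ is convex.

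\medskip
\noindent\textbf{Keywords:} abstract convexity, mirror descent, Bregman divergence, lower bound

\noindent\textbf{MSC Classification:} 90C26, 52A01, 52A27
\end{abstract}

\section{Introduction}

Abstract convexity, which goes back to Kutateladze and Rubinov~\cite{KR}, studies the suprema of subfamilies of a prescribed set $L$ of \emph{abstract linear} functions. Conjugates, subdifferentials and Bregman divergences all have counterparts in this theory~\cite{Grasmair,Rubinov}, and this makes it possible to write down algorithms of convex optimisation for nonconvex functions.

D\'iaz Mill\'an and Ugon~\cite{DU} did so for the mirror descent method of Nemirovsky and Yudin~\cite{NY}. Their algorithm addresses the problem
\begin{equation}\label{problem}
\text{minimise } f(x) \text{ subject to } x\in X,
\end{equation}
where $L$ is a linear space and $f$ is $L$-convex, with minimum value $f^*$. For suitable step sizes they prove that $\liminf_k f(x_k)=f^*$, provided that the mirror map $\phi$ satisfies
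\begin{equation}\label{eq:DU}
c\,(u(y)-u(x))\le D^\lambda_\phi(x,y)+Mc^\alpha
\end{equation}
for some $M>0$ and $\alpha>1$, and for all $x,y\in X$, $c>0$, $u\in\partial_Lf(y)$ and $\lambda\in\partial_L\phi(y)$. This is \cite[Assumption~1]{DU}, written with the sign used in their convergence proof. They observe that such a $\phi$ can be hard to find. We ask what the algorithm achieves, with or without~\eqref{eq:DU}, when $\phi$ is chosen as well as possible for the space $L$.

We take $X$ compact, and $L$ spanned by the constants and the coordinates of a continuous map $P$ from $X$ to a Euclidean unit ball. The objective is $f=F\circ P$ with $F$ convex, and the algorithm receives the subgradients induced by $F$. The mirror map and the starting point are chosen after $P$ and before $F$. We measure nonconvexity by the Hausdorff distance $\delta$ between $P(X)$ and its convex hull.

Our main result concerns $1$-Lipschitz functions $F$ whose subgradients are H\"older continuous with exponent $\nu\in[0,1]$ and constant $2$. For $\nu=0$ these are all the $1$-Lipschitz convex functions. As $\delta\to0$, the error of the best iterate, in the worst case over all dimensions, has order
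\[\delta^{(1+\nu)/(3+\nu)}.\]
The upper bound holds for the Euclidean mirror map and does not require~\eqref{eq:DU}. The lower bound holds for every mirror map, for arbitrary step sizes and at every iteration, in a space $L$ of dimension $O(\log^2(1/\delta))$. By comparison, optimising over the convex hull and rounding gives an error of at most $\delta$, so the loss is due to the method itself. Our second result applies to each individual space $L$ on a connected domain. Unless $P(X)$ is convex, every choice of mirror map, starting point and step sizes in $(0,1]$ fails on a maximum of at most three functions from $L$. We also show that on the test problem of~\cite{DU}, with the active pieces as subgradients and nonsummable step sizes, the function values tend to $+\infty$.

Apart from~\cite{DU}, the closest work that we know concerns quantised learning. With the Euclidean mirror map the algorithm becomes the BinaryConnect iteration, a nonconvex form of dual averaging~\cite{BWL,Dockhorn}. Li et al.~\cite{Li} bound its error on uniform grids by a multiple of the grid spacing, for the average of the unquantised sequence. Our bounds concern general sets and the feasible iterates. Our second result uses the convexity of Chebyshev sets, proved for Bregman distances by Bauschke, Wang, Ye and Yuan~\cite{BWYY}. We know of no earlier lower bound for abstract mirror descent that holds for all mirror maps.

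Section~\ref{sec:prelim} fixes the setting and proves two counting lemmas, and Section~\ref{sec:bregman} collects the facts we need about abstract Bregman divergences. Section~\ref{sec:mirror} contains the upper and lower bounds. Section~\ref{sec:examples} treats two one-dimensional problems, and Section~\ref{sec:exact} characterises exact minimisation.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $B^m$ for the closed unit ball of $\R^m$ and $\co$ for the ordinary convex hull.

\begin{definition}[Abstract convexity and subdifferential~\cite{Rubinov}]
Let $L$ be a set of real functions on $X$. A function $f:X\to\R$ is \emph{$L$-convex} if it is the pointwise supremum of a subset of $L$. Its \emph{$L$-subdifferential} at $x$ is
\[\partial_Lf(x)=\{u\in L: f(y)-f(x)\ge u(y)-u(x)\text{ for all }y\in X\}.\]
\end{definition}

Except in Proposition~\ref{prop:cubic}, $X$ is a nonempty compact metric space, $P:X\to B^m$ is continuous, and
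\[L=\{\ip{a}{P(\cdot)}+b: a\in\R^m,\ b\in\R\}.\]
Every finite-dimensional space of continuous functions on $X$ that contains the constants has this form. We use a standard measure of the nonconvexity of a set; see~\cite{FMMZ}.

\begin{definition}[Convexity defect]
The \emph{convexity defect} of $P$ is
\[\Delta(P)=\max_{z\in\co P(X)}\dist(z,P(X)).\]
\end{definition}

The defect vanishes exactly when $P(X)$ is convex. This property depends only on $L$, since two maps that generate $L$ are affine functions of each other.

If $F:\R^m\to\R$ is convex, then $f=F\circ P$ is $L$-convex, and $\ip{g}{P(\cdot)}\in\partial_Lf(x)$ for every $g\in\partial F(P(x))$. We call these the \emph{canonical} subgradients. When $F$ is a maximum of finitely many affine functions, they are the convex combinations of the active pieces, up to additive constants.

\begin{definition}[The classes $\F_\nu$]
For $\nu\in[0,1]$, let $\F_\nu$ be the set of convex functions $F:\R^m\to\R$ such that
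\[|g|\le1\quad\text{and}\quad|g-g'|\le2|z-z'|^\nu\]
for all $z,z'\in B^m$, $g\in\partial F(z)$ and $g'\in\partial F(z')$. We set
\[\gamma=\frac{1+\nu}{3+\nu}\in\Big[\frac13,\frac12\Big].\]
\end{definition}

We use the convention $0^0=1$, so that for $\nu=0$ the second inequality follows from the first.

The lower bound compares two counts. The first is the usual volume estimate for nets.

\begin{lemma}\label{lem:net}
Let $n\ge2$ and $0<r\le1$, and let $\Theta$ be a maximal set of unit vectors of $\R^n$ with pairwise distances greater than $r$. Then
\[r^{-(n-1)}\le\#\Theta\le(3/r)^n.\]
If $r\le1/10$ and $v$ is a unit vector, then at least $(4/(5r))^{n-1}$ points $\theta\in\Theta$ satisfy $\ip v\theta\ge1/2$.
\end{lemma}

\begin{proof}
The balls of radius $r/2$ centred in $\Theta$ are disjoint and lie in $\frac32B^n$, which gives the upper bound. By maximality, the closed balls of radius $r$ centred in $\Theta$ cover the sphere. Their projections onto $v^\perp$ cover the unit ball of $v^\perp$, which gives the lower bound. If $r\le1/10$, those that meet the spherical cap $\{\ip v\cdot\ge3/5\}$ have centres satisfying $\ip v\theta\ge1/2$, and their projections cover a ball of radius $4/5$ in $v^\perp$.
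\end{proof}

The second count limits how often a convex hull can grow by a fixed amount. The device of passing to a parallel body comes from the polytope approximations of Dudley~\cite{Dudley} and of Bronshtein and Ivanov~\cite{BI}.

\begin{lemma}\label{lem:hull}
Let $n\ge2$ and $0<b\le1$. Suppose that $y_1,\dots,y_N\in B^n$ and unit vectors $v_1,\dots,v_N$ satisfy $\ip{v_i}{y_i-y_j}\ge b$ whenever $j<i$. Then
\[N\le n\,2^{n+1}b^{-(n+1)/2}.\]
\end{lemma}

\begin{proof}
Let $C_i=\{p\in y_i+B^n:\ip{v_i}{p-y_i}>1-b\}$. If $j<i$ and $p\in y_j+B^n$, then $\ip{v_i}{p-y_i}\le1-b$. Hence the sets $C_i$ are disjoint subsets of $2B^n$. Each contains the interior of a cone of height $b$ and base radius $\sqrt{2b-b^2}\ge\sqrt b$. If $\omega_n$ denotes the volume of $B^n$, then
\[N\,\frac{\omega_{n-1}}{n}\,b^{(n+1)/2}\le2^n\omega_n\le2^{n+1}\omega_{n-1}.\qedhere\]
\end{proof}

\section{Abstract Bregman Divergences and Mirrors}\label{sec:bregman}

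\begin{definition}[Abstract Bregman divergence~\cite{Grasmair}]
For an $L$-convex function $\phi:X\to\R$ and $\lambda\in\partial_L\phi(y)$, let
\[D^\lambda_\phi(x,y)=\phi(x)-\phi(y)-\lambda(x)+\lambda(y).\]
\end{definition}

A \emph{mirror} is a triple $(\phi,x_0,\lambda_0)$, where $\phi:X\to\R$ is $L$-convex, $x_0\in X$ and $\lambda_0\in\partial_L\phi(x_0)$. Given a mirror, we write
\[\psi=D_\phi^{\lambda_0}(\cdot,x_0),\qquad S(a)=P\Big(\Argmin_{x\in X}\{\psi(x)-\ip a{P(x)}\}\Big)\quad(a\in\R^m).\]
The function $\psi$ is nonnegative and lower semicontinuous, and $\psi(x_0)=0$.

\begin{example}
The \emph{Euclidean mirror} at $x_0$ has $\phi=\frac12|P|^2$ and $\lambda_0=\ip{P(x_0)}{P(\cdot)}$, so that $\psi=\frac12|P-P(x_0)|^2$.
\end{example}

The last part of the next lemma is a version of the classical theorem that Chebyshev sets in $\R^m$ are convex. It is proved in~\cite[Theorem~4.7]{BWYY} for the Bregman distance of a $1$-coercive Legendre function. Since our mirrors need not be of that type, we include a proof.

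\begin{lemma}\label{lem:S}
For every mirror the following hold.
\begin{enumerate}[label=(\roman*)]
\item The map $S$ has nonempty values and a closed graph.
\item If $z\in S(a)$ and $z'\in S(a')$, then $\ip{a-a'}{z-z'}\ge0$.
\item If every $S(a)$ is a singleton, then $P(X)$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from compactness and lower semicontinuity. Let $\Psi(a)=\max_x\{\ip a{P(x)}-\psi(x)\}$. For $z\in S(a)$ and $z'\in S(a')$ we have
\[\ip z{a'-a}\le\Psi(a')-\Psi(a)\le\ip{z'}{a'-a},\]
which gives (ii). If $S$ is single-valued, it is continuous by (i), and these inequalities show that $\nabla\Psi=S$.

Take a convex combination $z=\sum_it_iP(y_i)$ and put $C=\sum_it_i\psi(y_i)$. Then $\Psi(a)-\ip az\ge-C$ for all $a$, and $\Psi(0)=0$. For $\tau>0$, the minimiser $a_\tau$ of $\Psi(a)-\ip az+\frac\tau2|a|^2$ therefore satisfies $\frac\tau2|a_\tau|^2\le C$. Hence $|S(a_\tau)-z|=\tau|a_\tau|\le\sqrt{2C\tau}$. Letting $\tau\to0$ shows that $z$ belongs to the closed set $P(X)$.
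\end{proof}

\section{Accuracy of Abstract Mirror Descent}\label{sec:mirror}

We recall the method from~\cite{DU}, allowing arbitrary positive step sizes.

\begin{algorithm}[H]
\caption{Abstract mirror descent~\cite{DU}}\label{alg}
\begin{enumerate}[label=Step \arabic*:,leftmargin=*,itemsep=0pt]
\item Choose a mirror $(\phi,x_0,\lambda_0)$ and set $k=0$.
\item Obtain $u_k\in\partial_Lf(x_k)$ and a step size $c_k>0$.
\item Let $x_{k+1}$ minimise $u_k+c_k^{-1}D_\phi^{\lambda_k}(\cdot,x_k)$ over $X$.
\item Set $\lambda_{k+1}=\lambda_k-c_ku_k$, increase $k$ by one and go to Step 2.
\end{enumerate}
\end{algorithm}

The convergence theorem of~\cite{DU} allows any subgradient in Step~2. We consider those that come with the representation of the objective.

\begin{assumption}\label{ass}
The objective is $f=F\circ P$ with $F:\R^m\to\R$ convex, and $u_k=\ip{g_k}{P(\cdot)}$ with $g_k\in\partial F(P(x_k))$.
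\end{assumption}

A \emph{run} is a sequence generated by Algorithm~\ref{alg} under Assumption~\ref{ass}, with any choice of the $g_k$ and any tie-breaking in Step~3. We write
\[z_k=P(x_k),\qquad s_k=\sum_{j<k}c_j,\qquad a_k=-\sum_{j<k}c_jg_j.\]
Step~3 says that $x_{k+1}$ minimises $\phi-\lambda_{k+1}$. Thus, for every $k\ge0$, we have $\lambda_k\in\partial_L\phi(x_k)$ and
\begin{equation}\label{eq:lazy}
x_k\in\Argmin_{X}\Big\{\psi+\sum_{j<k}c_ju_j\Big\},\qquad z_k\in S(a_k).
\end{equation}

\subsection{An upper bound for the Euclidean mirror}

\begin{theorem}\label{thm:upper}
Let $\Delta(P)\le\delta\le1$ and $F\in\F_\nu$. Every run with a Euclidean mirror satisfies, for all $k\ge1$,
\begin{equation}\label{eq:upper}
\min_{1\le j\le k}f(x_j)-f^*\le\frac{2+4\sum_{j<k}c_j^{2+\nu}}{s_k}+16\,(2\delta s_k+\delta^2)^{(1+\nu)/2}.
\end{equation}
In particular, if $\sum_kc_k=\infty$ and $\sum_kc_k^2\le1$, then $\inf_kf(x_k)-f^*\le86\,\delta^\gamma$.
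\end{theorem}

\begin{proof}
By~\eqref{eq:lazy}, $z_j$ is a nearest point of $P(X)$ to $z_0+a_j$. Let $y_j$ be the projection of $z_0+a_j$ onto $\co P(X)$, and let $d_j=|z_0+a_j-y_j|$. Then $d_j\le|a_j|\le s_j$ and $|z_0+a_j-z_j|\le d_j+\delta$. The projection inequality gives, for $j\le k$,
\[|z_j-y_j|^2\le(d_j+\delta)^2-d_j^2\le r^2,\qquad\text{where } r=(2\delta s_k+\delta^2)^{1/2}.\]
Projection onto a convex set is nonexpansive, so $|z_{j+1}-z_j|\le c_j+2r$ for $j<k$.

Let $x^*$ solve~\eqref{problem}. Convexity of $F$ and the definition of $\F_\nu$ give
\begin{align*}
f(x_{j+1})-f^*&\le\ip{g_{j+1}}{z_{j+1}-z_j}+\ip{g_j}{z_j-P(x^*)}\\
&\le u_j(x_{j+1})-u_j(x^*)+2|z_{j+1}-z_j|^{1+\nu}\\
&\le u_j(x_{j+1})-u_j(x^*)+4c_j^{1+\nu}+16r^{1+\nu}.
\end{align*}
Expanding the divergences, as in~\cite[Lemma~1]{DU}, we also have
\[c_j\big(u_j(x_{j+1})-u_j(x^*)\big)=D_\phi^{\lambda_j}(x^*,x_j)-D_\phi^{\lambda_{j+1}}(x^*,x_{j+1})-D_\phi^{\lambda_j}(x_{j+1},x_j).\]
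The sum of these terms over $j<k$ is at most $\psi(x^*)\le2$. Averaging the previous inequality with weights $c_j/s_k$ proves~\eqref{eq:upper}.

For the last claim, let $k\to\infty$ if $\delta=0$. Otherwise take the first $k$ with $s_k\ge\delta^{-\gamma}$. Since $c_j\le1$, we have $s_k\le2\delta^{-\gamma}$, and so $2\delta s_k+\delta^2\le5\delta^{1-\gamma}$. As $(1-\gamma)(1+\nu)/2=\gamma$, the right-hand side of~\eqref{eq:upper} is at most $6\delta^\gamma+80\delta^\gamma$.
\end{proof}

\subsection{A lower bound for every mirror}

The Euclidean mirror makes no use of the shape of $P(X)$. We now show that a mirror designed for $P$ cannot improve the order of the error in general.

\begin{theorem}\label{thm:lower}
Let $\nu\in[0,1]$, $0<\delta\le10^{-12}$, $n\ge6$, $m=n^2+n+1$ and $X=B^n$. There is a smooth map $P:X\to B^m$ with $\Delta(P)\le\delta$ and the following property. For every mirror there is an $F\in\F_\nu$ such that every run, whatever its step sizes, satisfies
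\[f(x_k)-f^*\ge10^{-4}\,\delta^{\gamma+2/n}\qquad\text{for all }k\ge0.\]
\end{theorem}

We shall construct many objectives whose near-minimisers lie in disjoint thin tubes. Each objective carries a small penalty on its own tube, which the algorithm accumulates with the subgradients. If a mirror could reach every tube, then ordering the points reached by their values of $\psi$ would produce a sequence too long for Lemma~\ref{lem:hull}.

\begin{proof}
\emph{Parameters.} Define $\eta$, $\varepsilon$, $\beta$ and $\mu$ by
\[\delta=16000\,\eta^{3+\nu-6/n},\qquad\varepsilon=\eta^{1+\nu},\qquad\beta=\frac\delta\varepsilon,\qquad\mu=\frac{1+\nu}{3+\nu-6/n}.\]
Thus $\beta=16000\,\eta^{2-6/n}$ and $\varepsilon=(\delta/16000)^\mu$. Since $2+\nu\le3+\nu-6/n\le4$, we have $\mu\le2/3$ and $\mu-\gamma\le3\gamma/n\le2/n$. Using $16000^{2/3}<640$, we obtain
\begin{equation}\label{eq:param}
\eta\le10^{-4},\qquad\varepsilon\ge\frac{\delta^{\gamma+2/n}}{640},\qquad\beta\le640\,\delta^{1/3}\le0.064.
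\end{equation}

\emph{The map $P$.} Let $\Theta\subset\R^n$ be as in Lemma~\ref{lem:net} with $r=8\eta$, and let $N=\#\Theta$, so that $N\le\eta^{-n}$. The same lemma in dimension $n^2+1$, with $r=\eta^{1/n}$, gives a separated set of at least $\eta^{-n}$ unit vectors. We can therefore choose unit vectors $w_\theta\in\R^{n^2+1}$, for $\theta\in\Theta$, with
\begin{equation}\label{eq:tags}
\tfrac12\eta^{2/n}\le1-\ip{w_\theta}{w_{\theta'}}\le2\qquad(\theta\ne\theta').
\end{equation}
Let $Q_\theta$ be the orthogonal projection onto $\theta^\perp$, and define the tube
\[T_\theta=\{x\in B^n:\ip\theta x\ge\tfrac12,\ |Q_\theta x|\le2\eta\}.\]
The angle between $\theta$ and a point $x\in T_\theta$ has tangent at most $4\eta$, so $x/|x|$ is within $4\eta$ of $\theta$. The tubes are therefore disjoint compact sets. Using bump functions with disjoint supports, we choose a smooth map $h:\R^n\to B^{n^2+1}$ equal to $w_\theta$ on $T_\theta$ for each $\theta$. Set
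\[P(x)=\tfrac12\big(x,\ \delta h(x)\big).\]
A convex combination $\sum_it_iP(y_i)$ has the same first component as $P(\sum_it_iy_i)$, and their second components differ by at most $\delta$. Hence $\Delta(P)\le\delta$.

\emph{The objectives.} For $\theta\in\Theta$ and $(z,\zeta)\in\R^n\times\R^{n^2+1}$, let
\[F_\theta(z,\zeta)=\tfrac14|Q_\theta z|^{1+\nu}-\tfrac\varepsilon2\ip\theta z+\tfrac12\ip{w_\theta}\zeta.\]
This function is convex, and on $B^m$ its subgradients have the form
\begin{equation}\label{eq:subgrad}
\big(q-\tfrac\varepsilon2\theta,\ \tfrac12w_\theta\big),\qquad q\perp\theta,\quad|q|\le\tfrac12.
\end{equation}
Their norms are at most $1$. For $\nu>0$ we have $q=\frac{1+\nu}4J(Q_\theta z)$, where $J(p)=|p|^{\nu-1}p$ and $J(0)=0$. Moreover $|J(p)-J(p')|\le3|p-p'|^\nu$. This is clear if one of the points is $0$. If $|p|\ge|p'|=\rho>0$, put $\tilde p=\rho p/|p|$. Then $|\tilde p-p'|\le\min\{2\rho,|p-p'|\}$, and so
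\[|J(p)-J(p')|\le(|p|^\nu-\rho^\nu)+\rho^{\nu-1}|\tilde p-p'|\le|p-p'|^\nu+2|p-p'|^\nu.\]
Thus $F_\theta\in\F_\nu$ for every $\nu\in[0,1]$.

The objective $f_\theta=F_\theta\circ P$ is given by
\begin{equation}\label{eq:ftheta}
4f_\theta(x)=\big|\tfrac12Q_\theta x\big|^{1+\nu}-\varepsilon\ip\theta x+\delta\ip{w_\theta}{h(x)}.
\end{equation}
We have $4f_\theta(\theta)=-\varepsilon+\delta$. If $x\notin T_\theta$, then either $\ip\theta x<1/2$ or the first term in~\eqref{eq:ftheta} exceeds $\varepsilon$. In both cases $4f_\theta(x)\ge-\varepsilon/2-\delta$. By~\eqref{eq:param},
\[f_\theta(x)-\min_Xf_\theta\ge\Big(\frac18-\frac\beta2\Big)\varepsilon\ge10^{-4}\delta^{\gamma+2/n}\qquad(x\notin T_\theta).\]
It remains to prove that, for every mirror, there is a $\theta$ such that no run on $f_\theta$ meets $T_\theta$.

\emph{Ordering the tubes.} Fix a mirror. By~\eqref{eq:lazy} and~\eqref{eq:subgrad}, an iterate $x_k$ with $k\ge1$ of a run on $f_\theta$ minimises a function of the form
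\begin{equation}\label{eq:form}
x\mapsto\psi(x)-\ip px+\beta\ip p\theta\ip{w_\theta}{h(x)},\qquad p\in\R^n\setminus\{0\}.
\end{equation}
Indeed, one takes $p=\frac14\varepsilon s_k\theta-\frac12\sum_{j<k}c_jq_j$, for which $\beta\ip p\theta=\frac14\delta s_k>0$.

Suppose, for a contradiction, that every $T_\theta$ contains an iterate $y_\theta$ of some run on $f_\theta$. If $x_0$ lies in a tube, we take $y_\theta=x_0$ for that tube. Enumerate $\Theta$ as $\theta_1,\dots,\theta_N$, and write $y_i=y_{\theta_i}$ and $w_i=w_{\theta_i}$, in such a way that
\[\psi(y_1)\le\psi(y_2)\le\dots\le\psi(y_N).\]
Since $x_0$ minimises $\psi$, we may put it first if it occurs. For $i\ge2$, the point $y_i$ then minimises~\eqref{eq:form} with $\theta=\theta_i$ and some $p_i\ne0$. Let $v_i=p_i/|p_i|$. Comparing the values of~\eqref{eq:form} at $y_i$ and $y_j$, and using $\psi(y_j)\le\psi(y_i)$, we find that
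\begin{equation}\label{eq:sep}
\ip{v_i}{y_i-y_j}\ge\beta\,(1-\ip{w_i}{w_j})\,\ip{v_i}{\theta_i}\qquad(j<i).
\end{equation}
The mirror no longer appears in this inequality.

\emph{Bounding $\ip{v_i}{\theta_i}$ from below.} Let $N_0=\lceil(10\eta)^{-(n-1)}\rceil$. By Lemma~\ref{lem:net}, for each unit vector $v$ at least $N_0$ points of $\Theta$ satisfy $\ip v\theta\ge1/2$. In particular $2\le N_0\le N$. Let $I$ consist of the last $N_0-1$ indices, and take $i\in I$. Fewer than $N_0$ indices are greater than or equal to $i$, so some $j<i$ satisfies $\ip{v_i}{\theta_j}\ge1/2$. With $t_i=\ip{\theta_i}{y_i}\in[\frac12,1]$, the definition of the tubes gives
\[\ip{v_i}{y_j}\ge\tfrac14-2\eta,\qquad\ip{v_i}{y_i}\le t_i\ip{v_i}{\theta_i}+2\eta.\]
Substituting in~\eqref{eq:sep}, we obtain
\[\big(t_i-\beta(1-\ip{w_i}{w_j})\big)\,\ip{v_i}{\theta_i}\ge\tfrac14-4\eta\ge\tfrac15.\]
The first factor lies in $(0,1]$ by~\eqref{eq:param} and~\eqref{eq:tags}. Therefore $\ip{v_i}{\theta_i}\ge1/5$ for every $i\in I$.

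\emph{Counting.} It now follows from~\eqref{eq:tags} and~\eqref{eq:sep} that, for all $i\in I$ and all $j<i$,
\[\ip{v_i}{y_i-y_j}\ge b,\qquad\text{where } b=\frac{\beta\,\eta^{2/n}}{10}=\big(40\,\eta^{1-2/n}\big)^2\le1.\]
We apply Lemma~\ref{lem:hull} to the points $(y_i)_{i\in I}$. Since $(1-2/n)(n+1)\le n-1$ and $n\le2^{n+1}$, it gives
\[N_0-1\le n\,20^{-(n+1)}\eta^{-(n-1)}\le\frac{(10\eta)^{-(n-1)}}{100}\le\frac{N_0}{100}.\]
This contradicts $N_0\ge2$.
\end{proof}

To combine the two theorems, define the worst-case error of the optimally tuned method by
\[E_\nu(\delta)=\sup_{\substack{m,\,X,\,P\\ \Delta(P)\le\delta}}\ \ \inf_{\substack{\text{mirrors}\\ \text{step sizes}}}\ \ \sup_{\substack{F\in\F_\nu\\ \text{runs}}}\ \Big(\inf_{k\ge0}f(x_k)-f^*\Big).\]

\begin{corollary}\label{cor:sharp}
For $\nu\in[0,1]$ and $0<\delta\le10^{-12}$,
\[10^{-5}\,\delta^{(1+\nu)/(3+\nu)}\le E_\nu(\delta)\le86\,\delta^{(1+\nu)/(3+\nu)}.\]
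The lower bound already holds with $m=O(\log^2(1/\delta))$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $n=\lceil\ln(1/\delta)\rceil$ in Theorem~\ref{thm:lower}, so that $\delta^{2/n}\ge e^{-2}>1/10$.
\end{proof}

\begin{remark}
Adding to $\psi$ any nonzero linear combination of canonical subgradients of $f_\theta$, taken at any points, gives a function of the form~\eqref{eq:form}. Theorem~\ref{thm:lower} therefore holds for every method whose iterates after $x_0$ minimise such sums. This includes adaptive step sizes, reweighting of past subgradients, and dual averaging with a varying multiple of $\psi$~\cite{Nesterov}. The theorem does not cover non-canonical subgradients, averages of iterates, or the use of several mirrors. The mirror has to be chosen before $F$, since otherwise $x_0$ could be a minimiser.
\end{remark}

\subsection{Comparison with the classical convex case}

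The projected subgradient method on $\co P(X)$, combined with rounding, is much more accurate. Given $y_k\in\co P(X)$, choose $x_k$ with $|P(x_k)-y_k|\le\delta$ and $g_k\in\partial F(P(x_k))$. Let $y_{k+1}$ be the projection of $y_k-c_kg_k$ onto $\co P(X)$. For $F\in\F_0$ and $z^*=P(x^*)$, we have $f(x_k)-f^*\le\ip{g_k}{y_k-z^*}+\delta$, and so
\[2c_k\big(f(x_k)-f^*-\delta\big)\le|y_k-z^*|^2-|y_{k+1}-z^*|^2+c_k^2.\]
With the step sizes of Theorem~\ref{thm:upper}, summing gives $\liminf_kf(x_k)\le f^*+\delta$. This method needs projections onto the convex hull, but it uses the same information about $F$ as Algorithm~\ref{alg}.

When $X\subset B^m$ and $P$ is the identity, Problem~\eqref{problem} is the minimisation of a convex function over a nearly convex set. Algorithm~\ref{alg} with the Euclidean mirror then projects $x_0-\sum_{j<k}c_jg_j$ onto $X$, which is the BinaryConnect iteration with quantisation set $X$~\cite{Dockhorn}. The map $P$ in Theorem~\ref{thm:lower} is injective, so we may identify its domain with its image. The exponents in Corollary~\ref{cor:sharp} are therefore also sharp for this iteration on general compact sets.

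\section{Two Test Problems}\label{sec:examples}

Theorem~\ref{thm:upper} bounds the best iterate, whereas~\cite{DU} bounds the lower limit of the function values. The following example shows that this change is necessary, however small the defect.

\begin{example}\label{ex:max}
Let $X=[-1,1]$, $0<\delta\le1/2$ and $P(x)=\frac12(x,\delta(1-x^2))$, so that $\Delta(P)\le\delta$. The function $F(z,\zeta)=\frac12(|z|+\zeta)$ belongs to $\F_0$, and
\[4f(x)=|x|+\delta(1-x^2)\]
is strictly increasing in $|x|$. Take any mirror and any step sizes with $\sum_kc_k=\infty$. By~\eqref{eq:lazy}, the iterate $x_k$ minimises $\psi(x)+\tau_kx+\frac14\delta s_k(1-x^2)$ for some $\tau_k\in\R$. Comparing $x_k$ with an endpoint at which $\tau_kx$ is smallest gives
\[\tfrac14\delta s_k(1-x_k^2)\le\max\{\psi(-1),\psi(1)\}.\]
Hence $|x_k|\to1$, and $f(x_k)$ converges to the \emph{maximum} of $f$.
\end{example}

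By the convergence proof of~\cite{DU}, no mirror satisfies~\eqref{eq:DU} in Example~\ref{ex:max}. Yet the domain is compact and $f$ is a maximum of two polynomials, so the example belongs to both of the cases suggested as easier in~\cite[Remark~2]{DU}.

A similar drift occurs in the numerical example of~\cite[Section~5]{DU}. There $X=\R$, $L=\{x\mapsto ax^3+bx\}$ and $f=\max(p_1,p_2)$, with
\[p_1(x)=x^3-12x,\qquad p_2(x)=-x^3+6x.\]

\begin{proposition}\label{prop:cubic}
For this problem, let $\phi:\R\to\R$ and $\lambda_0\in L$ be such that $\phi-\lambda_0$ is bounded below. Let $(x_k)$ be an infinite sequence generated by Steps 2--4 of Algorithm~\ref{alg}, with $u_k\in\co\{p_1,p_2\}$ and $\sum_kc_k=\infty$. Then $|x_k|\to\infty$ and $f(x_k)\to+\infty$.
\end{proposition}

\begin{proof}
Put $q(x)=x^3-9x$, so that $p_1(x)=q(x)-3x$ and $p_2(x)=-q(x)-3x$. Let $\psi=\phi-\lambda_0-\inf(\phi-\lambda_0)\ge0$. For $k\ge1$, the point $x_k$ minimises $\psi(x)+A_kq(x)-3s_kx$ for some $A_k\in\R$.

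Fix $R>0$ and let $C=\max_{|x|\le R}|q(x)|$. Choose $y\ge2R+4$ with $q(y)\ge C$. Since $q(-t)/t=9-t^2$, we can then choose $t\ge2$ with
\[\Big(1-\frac1t\Big)q(y)+\frac1tq(-t)\le-C.\]
The corresponding average of $y$ and $-t$ is at least $y/2-1\ge R+1$.

Suppose that $|x_k|\le R$. If $A_k\le0$, compare the value at $x_k$ with the value at $y$. If $A_k>0$, compare it with the above weighted average of the values at $y$ and $-t$. In both cases we obtain $3s_k\le\max\{\psi(y),\psi(-t)\}$, which fails for large $k$. Thus $|x_k|\to\infty$, and $f(x_k)=|q(x_k)|-3x_k\to+\infty$.
\end{proof}

The proposition applies to the mirror map $\phi(x)=\frac34x^4$ used in~\cite{DU}. That paper reports $5000$ iterations and does not specify how subgradients are selected. If they are the active pieces, the approach to the minimiser seen there can only be temporary.

\section{Exact Minimisation}\label{sec:exact}

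Theorem~\ref{thm:lower} concerns one specially constructed space $L$. We now show that on a connected domain some error is unavoidable whenever $P(X)$ is not convex. In this section the step sizes, like the mirror, are fixed before the objective, and the Lipschitz constant of $F$ is not normalised.

\begin{theorem}\label{thm:exact}
Let $X$ be compact and connected. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The set $P(X)$ is convex.
\item There are a mirror and a sequence $(c_k)\subset(0,1]$ such that, for every convex $F:\R^m\to\R$, every run satisfies $\inf_kf(x_k)=f^*$.
\item There are a mirror and a sequence $(c_k)\subset(0,1]$ such that, for every maximum $F$ of at most three affine functions, some run satisfies $\inf_kf(x_k)=f^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and take a Euclidean mirror and $c_k=1/(k+1)$. For a convex $F$, choose $C>0$ with $F/C\in\F_0$. A run on $F$ is a run on $F/C$ with step sizes $Cc_k$, so (ii) follows from~\eqref{eq:upper} with $\delta=\nu=0$. Clearly (ii) implies (iii).

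Now suppose that $P(X)$ is not convex, and fix a mirror and $(c_k)\subset(0,1]$. We construct an objective on which every run fails. In each of the two cases below we choose vectors $v,w$, points $z^\pm\in S(v)$ and a number $t$ with $\ip w{z^-}<t<\ip w{z^+}$. Let $\rho>0$ be the smaller of the numbers $|\ip w{z^\pm}-t|$. By Lemma~\ref{lem:S}(ii), every $z\in S(v+\tau w)$ satisfies
\begin{equation}\label{eq:jump}
\ip wz\ge t+\rho\ \text{ if }\tau>0,\qquad\ip wz\le t-\rho\ \text{ if }\tau<0.
\end{equation}
For $\alpha_1,\alpha_2>0$ we set
\[G(z)=\max\{\alpha_1(\ip wz-t),\ \alpha_2(t-\ip wz)\}.\]
We say that $(\alpha_1,\alpha_2)$ \emph{avoids} a real number $\sigma$ if
\[\alpha_2\sum_{j\in J}c_j-\alpha_1\sum_{i\in I}c_i\ne\sigma\]
for all finite sets $I,J$ that are not both empty. This excludes only countably many lines, so there are arbitrarily small positive pairs that avoid $\sigma$.

\emph{Case 1: for some $w\in\R^m$ and $\sigma\in\R$, the function $\ip w\cdot$ is not constant on $S(\sigma w)$.} Put $v=\sigma w$, and choose $z^\pm$ and $t$ as above, with $t\ne\ip w{z_0}$. Take $F=G$, where $(\alpha_1,\alpha_2)$ avoids $\sigma$. Since $P(X)$ is connected, $f^*=0$.

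Let $k\ge1$, and suppose that $\ip w{z_j}\ne t$ for all $j<k$. Then each such $g_j$ equals $\alpha_1w$ or $-\alpha_2w$, so $a_k=v+\tau w$ with $\tau\ne0$. By~\eqref{eq:lazy} and~\eqref{eq:jump}, $|\ip w{z_k}-t|\ge\rho$. By induction, $f(x_k)\ge\rho\min\{\alpha_1,\alpha_2\}$ for all $k\ge1$. As $f(x_0)>0$ too, the run fails.

\emph{Case 2: for all $w$ and $\sigma$, the function $\ip w\cdot$ is constant on $S(\sigma w)$.} Taking $\sigma=0$ shows that $S(0)=\{z_0\}$. By Lemma~\ref{lem:S}(iii), some $S(v)$ contains two distinct points $z^\pm$. In the present case $\ip v\cdot$ has a constant value $r$ on $S(v)$. Some minimiser $x$ of $\psi-\ip vP$ has $P(x)\ne z_0$, and hence $\psi(x)>0$. Comparing $x$ with $x_0$ gives $r\ge\ip v{z_0}+\psi(x)>\ip v{z_0}$. By connectedness there is a point $z^*\in P(X)$ with
\[\ip v{z_0}<\ip v{z^*}<r.\]
Let $\bar z=\frac12(z^++z^-)$. Since $\ip v{z^*-\bar z}\ne0$, we can choose $\xi\in\R$ so that $w=z^+-z^-+\xi v$ satisfies $\ip w{z^*}=\ip w{\bar z}$. Call this value $t$. As $\ip w{z^+-z^-}=|z^+-z^-|^2>0$, we have $\ip w{z^-}<t<\ip w{z^+}$.

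For $\alpha_0>0$ define
\[H(z)=c_0^{-1}\ip{v+\alpha_0w}{z^*-z},\qquad F=\max\{G,H\}.\]
Then $f^*=F(z^*)=0$. The function $z\mapsto\ip v{z^*-z}$ is positive at $z_0$ and is a negative constant on $S(v)$. By Lemma~\ref{lem:S}(i) and the compactness of $P(X)$, we can fix $\alpha_0$ so small that $H(z_0)>0$, and $H<0$ on $S(v+\tau w)$ whenever $|\tau|\le\alpha_0$. We then choose $\alpha_1,\alpha_2\in(0,\alpha_0]$ so that $G(z_0)<H(z_0)$ and $(\alpha_1,\alpha_2)$ avoids $-\alpha_0$.

Only $H$ is active at $z_0$, so $a_1=v+\alpha_0w$. Suppose that $a_k=v+\tau_kw$ with $0<|\tau_k|\le\alpha_0$. Then $H(z_k)<0$, and by~\eqref{eq:jump} exactly one piece of $G$ is active at $z_k$. Consequently $a_{k+1}=v+\tau_{k+1}w$, where
\[\tau_{k+1}=\begin{cases}\tau_k-c_k\alpha_1&\text{if }\tau_k>0,\\ \tau_k+c_k\alpha_2&\text{if }\tau_k<0.\end{cases}\]
We have $|\tau_{k+1}|\le\alpha_0$ because $c_k\le1$, and $\tau_{k+1}\ne0$ because the pair avoids $-\alpha_0$. By induction and~\eqref{eq:jump}, $f(x_k)\ge\rho\min\{\alpha_1,\alpha_2\}$ for all $k\ge1$. Since $f(x_0)>0$, the run fails in this case as well, and (iii) is false.
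\end{proof}

\begin{remark}
Connectedness cannot be dropped. Let $X=\{0,1\}$ and $P(x)=x$, and suppose that $x_0$ is not optimal. While the iterates remain at $x_0$, we have $u_k(x^*)-u_k(x_0)\le f^*-f(x_0)<0$. By~\eqref{eq:lazy}, every run with $\sum_kc_k=\infty$ eventually visits $x^*$.
\end{remark}

\section{Conclusion}

We studied abstract mirror descent for finite-dimensional spaces of continuous functions on compact domains, with canonical subgradients and with the mirror chosen before the objective. On a connected domain, with step sizes in $(0,1]$ fixed in advance, the method can solve all problems $F\circ P$ only when the substitution $z=P(x)$ makes them convex. At distance $\delta$ from that situation, its best dimension-free accuracy on $\F_\nu$ has order $\delta^{(1+\nu)/(3+\nu)}$, and the Euclidean mirror already attains it.

Two questions remain open. In a fixed large dimension $m$, our bounds place the optimal exponent between $\gamma$ and $\gamma+O(m^{-1/2})$, and we do not know its exact value. We also do not know how much can be gained by running the method with a bounded number of different mirrors.

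\end{document}
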